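\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Nor}{\mathrm{Normal}}

\title{Shaping the posterior of a functional parameter:\\ a sharp root-$n$ threshold for semiparametric Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal prior of a functional parameter can be prescribed within a nonparametric model. We ask how far its marginal posterior can be prescribed, and hence which likelihood-free procedures are asymptotically Bayesian. The answer depends on the regret $R_n$, the expected log Bayes factor of the true distribution against the model, and it changes at the order $\sqrt n$. Consider a smooth functional with bounded influence function and a prior that is otherwise arbitrary. If $R_n=o(\sqrt n)$ and the marginal posterior contracts at the root-$n$ rate then, along a set of sample sizes of density one, it is asymptotically the efficient Gaussian likelihood times a measure independent of the efficient score. If the efficiently centred posterior has a nonrandom limit, we bound its departure from a shifted efficient Gaussian by $\liminf R_n/\sqrt n$, with the best constant. Conversely, for H\"older moment functionals and sufficiently smooth positive densities on a cube, every limit shape is attained by a fixed dominated prior, with any continuous positive marginal and within any regret budget of larger order than $\sqrt n$. In that setting, a quadratic-loss Gibbs posterior with miscalibrated covariance is asymptotically a genuine posterior within a regret budget if and only if the budget divided by $\sqrt n$ tends to infinity.

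\textit{Keywords:} Bayesian; Bernstein--von Mises theorem; Effective likelihood; Functional parameter; Gibbs posterior; Semiparametric.
\end{abstract}

\section{Introduction}

This paper studies the posterior distributions that a functional parameter $\theta(F)$ can have when the observations are independent draws from $F$ and $F$ receives a prior. The targets we have in mind are moments, minimizers of expected loss and roots of estimating equations. Their marginal prior is at the disposal of the analyst. \citet{kessler} and \citet{meng} reweight a nonparametric proposal by a function of $\theta$ until a subjective marginal $p_\theta$ is matched, a step the latter authors call $\theta$-augmentation. The posterior is then proportional to $p_\theta$ times an \emph{effective likelihood}, which is determined by the proposal. Our question is which effective likelihoods can occur.

The question matters because practitioners often write down a substitute for the likelihood directly. Examples are the empirical likelihood \citep{lazar} and the exponentiated loss of the general Bayes, or Gibbs, posterior \citep{chern,bissiri}. \citet{meng} object that such procedures specify no law for the observables and need not be jointly coherent. The objection would lose its force for any procedure that agreed with the marginal posterior of a sensible nonparametric model. \citet{schennach} obtained one variant of empirical likelihood from a limit of priors. \citet{mcalinn} show that a Gibbs update is Bayesian at every data value only if the scaled loss is a negative log-likelihood up to a data-only term. Their identity does not address agreement in large samples after an infinite-dimensional nuisance has been integrated out.

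Large-sample agreement is the subject of semiparametric Bernstein--von Mises theory \citep{bickel,rivoirard,castillo,ray,rosa}. The result closest to ours is Theorem 2.1 of \citet{castillo}. It expresses the posterior Laplace transform through a ratio of integrated likelihoods, and yields a possibly shifted Gaussian limit with the efficient variance when that ratio is asymptotically log-linear. The condition has to be checked for each prior, usually by a change of variables. In the opposite direction, \citet{owhadi} show that priors with the same finite-dimensional marginals can give arbitrary posterior values for a given data set observed precisely enough. It is not apparent from either line of work what a single prior can do at all sample sizes, if all that is asked of it is that it predict the data well.

We measure predictive performance by the regret $R_n$, the Kullback--Leibler divergence from the true law of the sample to its marginal law under the model, and we locate a threshold at $\sqrt n$. Theorems \ref{thm:rep} and \ref{thm:shape} concern smooth functionals with bounded influence function, and require neither domination nor any smoothness of the prior. When $R_n=o(\sqrt n)$ and the posterior contracts at the root-$n$ rate, the only effective likelihood available at almost all sample sizes is the efficient Gaussian one, up to a factor independent of the efficient score. When $R_n=O(\sqrt n)$, a Gaussian limit about the efficient estimator must still have the efficient covariance. Theorem \ref{thm:any} shows that these restrictions disappear immediately above the threshold. For H\"older moment functionals and sufficiently smooth positive densities on a cube, any limit shape and any continuous positive $p_\theta$ can be had together, at a regret exceeding $\sqrt n$ by an arbitrarily slowly growing factor. The threshold corresponds to the rate $n^{-1/4}$, which is familiar as a means of bounding quadratic remainders. Here it is sharp even for linear functionals, which have no remainder.

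The restrictions come from splitting a batch of about $\sqrt n$ observations into two oppositely biased halves, in the spirit of the tilting arguments of Le Cam and H\'ajek \citep[Chapters 6--8]{vdv}. The construction uses densities with many tiny holes, a device known from the inconsistency example of \citet{bsw}. That holes of total mass slightly above $n^{-1/2}$ can locate a sample mean to within $o(n^{-1/2})$ is a continuous version of the approximation of the majority function by random disjunctive normal forms \citep{talagrand,odonnell}.

Section \ref{sec:theory} presents the restrictions and Section \ref{sec:priors} the construction. Section \ref{sec:examples} applies them to general Bayes inference for the mean and variance and to data missing at random, and shows that our constant is attained. The proofs are in the appendices.

\section{Theory of effective likelihoods for Bayesian inference}\label{sec:theory}

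\subsection{Defining the regret of a model}

Let $\X$ be a standard Borel space and let $\tilde X_n=(X_1,\ldots,X_n)$ be a sample from $F_0$. We write $Fa=\int a\,\dd F$. A prior $\Pi$ is a probability measure on the distributions over $\X$, and it does not depend on $n$ or on the data. Its \emph{regret} at $F_0$ is
\[
R_n=R_n(\Pi,F_0)=\mathrm{KL}(F_0^n\,\|\,M_n),\qquad M_n=\int F^n\,\Pi(\dd F).
\]
We consider priors for which every $R_n$ is finite. The posterior is then unique almost surely under $F_0$, whether or not the model is dominated.

The regret is the expected log Bayes factor of $F_0$ against the model, and also the cumulative excess log loss of the one-step predictive distributions. It satisfies
\[
R_n\le n\epsilon^2-\log\Pi\{F:\mathrm{KL}(F_0\|F)\le\epsilon^2\}
\]
for every $\epsilon>0$ \citep{barron}. Thus $R_n=o(\sqrt n)$ whenever the usual prior mass condition holds at a rate $o(n^{-1/4})$. A $\theta$-augmentation with a weight bounded away from zero and infinity changes $R_n$ by a bounded amount.

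Let $\theta$ be a measurable functional with values in $\R^d$, defined at $F_0$ and $\Pi$-almost everywhere, and put $\theta_0=\theta(F_0)$.

\begin{assumption}\label{as}
There are bounded measurable functions $\psi:\X\to\R^d$ and $g_0:\X\to\R^{d'}$, with $F_0\psi=0$ and $\Sigma=F_0\psi\psi^\top$ nonsingular, such that
\[
\theta(F)-\theta_0-F\psi=o(|\theta(F)-\theta_0|)\quad\text{as}\quad |\theta(F)-\theta_0|+|Fg_0-F_0g_0|\to0 .
\]
\end{assumption}

Subject to nonsingularity of $\Sigma$, this covers vectors of bounded moments and their diffeomorphic images. It also covers roots of $F\eta_\theta=0$, provided that $\eta_{\theta_0}$ is bounded, that $\eta_t(x)$ is differentiable at $t=\theta_0$ uniformly in $x$ with a bounded derivative $\dot\eta$, and that $F_0\dot\eta$ is invertible. A Taylor expansion verifies the assumption with $\psi=-(F_0\dot\eta)^{-1}\eta_{\theta_0}$ and $g_0=\dot\eta$. Intermediary nuisance parameters are accommodated by including them in $\theta$.

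\subsection{Posterior distribution under a model with small regret}

Let $\Delta_n=n^{-1/2}\sum_{i\le n}\psi(X_i)$, so that efficient estimators are equivalent to $\theta_0+\Delta_n/\sqrt n$. Let $\pi_n$ be the posterior law of $\sqrt n(\theta-\theta_0)$. The posterior \emph{contracts at the root-$n$ rate} if $\pi_n(|h|>c_n)\to0$ in probability whenever $c_n\to\infty$. In that case the pairs $(\Delta_n,\pi_n)$ are tight, with the weak topology on the second coordinate. The first result describes their limits.

\begin{theorem}\label{thm:rep}
Suppose that Assumption \ref{as} holds, that $R_n=o(\sqrt n)$, and that the posterior contracts at the root-$n$ rate. There is a set $\mathcal N$ of integers, of natural density one, such that every limit in distribution $(\Delta,\pi)$ of $(\Delta_n,\pi_n)$ along a subsequence of $\mathcal N$ satisfies
\begin{equation}\label{eq:rep}
\pi(\dd h)\propto\exp\left\{-\tfrac12(h-\Delta)^\top\Sigma^{-1}(h-\Delta)\right\}\nu(\dd h),
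\end{equation}
where $\nu$ is a random locally finite measure that is independent of $\Delta$.
\end{theorem}

However the prior was built, the analyst therefore behaves in the limit like a parametric Bayesian who observes $\Delta\sim\Nor(h,\Sigma)$ and holds a prior $\nu$ chosen without sight of $\Delta$. The Bernstein--von Mises theorem is the case in which $\nu$ is Lebesgue measure. A constant bias corresponds to an exponential density for $\nu$.

Pseudo-posteriors usually have a fixed shape about an efficient estimator. We say that the posterior has \emph{limit shape} $\mu$ if the posterior law of $\sqrt n(\theta-\theta_0)-\Delta_n$ converges weakly, in probability, to a nonrandom probability measure $\mu$. For such posteriors we can quantify the regret that a given shape requires. Define
\[
\|v\|_*=\sup_{x\in\X}|v^\top\Sigma^{-1}\psi(x)|,\qquad v\in\R^d.
\]

\begin{theorem}\label{thm:shape}
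Suppose that Assumption \ref{as} holds, that the posterior has limit shape $\mu$, and that $\rho=\liminf_n R_n/\sqrt n$ is finite. Then $\mu$ has a Lebesgue density $\exp\{-\frac12h^\top\Sigma^{-1}h+L(h)\}$, where $L$ is Lipschitz on $\R^d$ and
\begin{equation}\label{eq:bound}
|L(h+v)-L(h)-L(h'+v)+L(h')|\le\rho\,\|v\|_*\qquad\text{for all }h,h',v\in\R^d .
\end{equation}
\end{theorem}

If $\rho=0$, then Eqn.~\eqref{eq:bound} makes $L$ affine. A quadratic function is Lipschitz only if it is affine. We obtain the following converse to the Bernstein--von Mises theorem.

\begin{corollary}\label{cor:converse}
Suppose that Assumption \ref{as} holds and that the posterior has limit shape $\mu$.
\begin{itemize}
\item[(i)] If $\liminf_nR_n/\sqrt n=0$, then $\mu=\Nor(b,\Sigma)$ for some $b\in\R^d$.
\item[(ii)] If $\mu=\Nor(b,V)$ with $V\ne\Sigma$, then $R_n/\sqrt n\to\infty$.
\end{itemize}
\end{corollary}

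Part (ii) applies to conservative posteriors as well as to overconfident ones. The order $\sqrt n$ arises because a biased batch of about $\sqrt n$ observations moves $\Delta_n$ by a constant. A posterior that responds differently from Eqn.~\eqref{eq:rep} loses a fixed amount of log marginal likelihood over the batch, and a sample of size $n$ contains about $\sqrt n$ batches.

\section{Nonparametric priors with a prescribed posterior}\label{sec:priors}

We now take $\X=[0,1]^D$ and $\theta(F)=Fg$. Here $g:\X\to\R^d$ is H\"older continuous with exponent $\beta\in(0,1]$, and $1,g_1,\ldots,g_d$ are linearly independent. Assumption \ref{as} holds with $\psi=g-\theta_0$ at every $F_0$ with a positive density. Let $\Theta$ be the interior of the convex hull of $g(\X)$. Fix $B>1$, and let $\F$ be the class of densities with values in $[1/B,B]$ and $\beta$-H\"older constant at most $B$. Given any prior $\Pi_0$ on $\F$, put
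\[
\F_0=\{F_0\in\F:R_n(\Pi_0,F_0)=O(\sqrt n)\}.
\]

The class $\F_0$ can be made to contain the intersection of $\F$ with any H\"older ball of order $\alpha\ge D/2$. That intersection has $2^{-m}$-nets in the supremum norm with log cardinality $O(2^{mD/\alpha})$. As in \citet{yang}, let $\Pi_0$ spread mass $2^{-m}$ uniformly over the $m$th net. Its regret is at most a constant times $\min_m(m+2^{mD/\alpha}+n4^{-m})$, which is $O(n^{D/(2\alpha+D)})$.

\begin{theorem}\label{thm:any}
In the setting above, let $p_\theta$ be a continuous positive probability density on $\Theta$. Let $(\mu_t)_{t\in\Theta}$ be a weakly continuous family of probability measures on $\R^d$, and let $\rho_n/\sqrt n\to\infty$. There is a prior $\Pi$ on Lebesgue densities, under which $\theta$ has density exactly $p_\theta$, such that for every $F_0\in\F_0$:
\begin{itemize}
\item[(i)] $R_n(\Pi,F_0)=o(\rho_n)$;
\item[(ii)] the posterior has limit shape $\mu_{\theta_0}$.
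\end{itemize}
If the $\mu_t$ have Lebesgue densities and depend continuously on $t$ in total variation, the convergence in (ii) holds in total variation.
\end{theorem}

The shape may be heavy-tailed, multimodal, or much narrower than the efficient Gaussian. One prior serves all sample sizes and all of $\F_0$, and its average predictive Kullback--Leibler loss is $o(\rho_n/n)$.

The mechanism is as follows. Let $a\ge0$ be a function on $\X$ and let $\gamma$ be small. Take a long list of finely scattered sets, each of which contains the point $x$ with probability $e^{-\gamma a(x)}$, independently of the others. A density supported on one of these sets has positive likelihood only if the set contains the whole sample. The position $J$ of the first such set is geometric, so that
\[
\gamma^{-1}\log J=\textstyle\sum_{i\le n}a(X_i)+O_P(\gamma^{-1}).
\]
A polynomially decaying prior on the position therefore lets the posterior read off the sum with error $O_P(\gamma^{-1})$, at a regret of order $n\gamma$. The reading is more precise than the sampling error exactly when $n\gamma/\sqrt n\to\infty$. A further mass $\gamma$, placed where observations are very unlikely to fall, moves $\theta(F)$ by any required amount without affecting the likelihood. Appendix \ref{app:prior} gives the construction, in which the fine digits of $x$ supply the independence.

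\section{Examples}\label{sec:examples}

\subsection{General Bayes inference for the mean and variance}

In the setting of Section \ref{sec:priors}, fix a positive definite matrix $C$ and a continuous positive $p_\theta$, and consider
\[
\pi_{\rm GB}(\theta\mid\tilde X_n)\propto p_\theta(\theta)\exp\Big[-\sum_{i\le n}\{g(X_i)-\theta\}^\top C\{g(X_i)-\theta\}\Big].
\]
Completing the square shows that $\pi_{\rm GB}$ has limit shape $\Nor\{0,(2C)^{-1}\}$, in total variation. We say that a prior \emph{reproduces} $\pi_{\rm GB}$ at $F_0$ if the total variation distance between its marginal posterior and $\pi_{\rm GB}$ tends to zero in probability. Corollary \ref{cor:converse}(ii) and Theorem \ref{thm:any} give the following equivalence.

\begin{corollary}
Let $F_0\in\F_0$ satisfy $\mathrm{Cov}_{F_0}(g)\ne(2C)^{-1}$, and let $\rho_n>0$. A prior that reproduces $\pi_{\rm GB}$ at $F_0$ with $R_n=O(\rho_n)$ exists if and only if $\rho_n/\sqrt n\to\infty$. In that case one prior, with marginal $p_\theta$, does so throughout $\F_0$.
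\end{corollary}

For the mean and variance on $[0,1]$, take $g(x)=(x,x^2)^\top$. Since $X$ and $X^2$ are positively correlated, the covariance condition holds at every $F_0\in\F_0$ if $C$ is diagonal. No choice of fixed learning rates for the two separate squared losses can therefore be reproduced with regret $O(\sqrt n)$. The comparison in \citet{meng} instead sets $2C$ equal to the inverse sample covariance, which gives the shape $\Nor(0,\Sigma)$. This is also the shape of the Bayesian empirical likelihood posterior, and it is the only centred shape allowed by Corollary \ref{cor:converse}(i).

\subsection{Estimating the mean with data missing at random}

Let $\theta$ collect the augmented inverse propensity weighted mean and the coefficients of its linear outcome model and logistic propensity model, as defined by \citet{meng}. Suppose that the covariates and outcomes are bounded, and that the stacked estimating function has nonsingular expected derivative and nonsingular covariance. Then Assumption \ref{as} holds, and $\Sigma$ is the sandwich covariance.

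Take any prior with $R_n=O(\sqrt n)$ whose posterior for $\theta$ has a centred Gaussian limit shape. By Corollary \ref{cor:converse}(ii), the limiting posterior variance of the mean is its sandwich variance, including the contribution from fitting the two working models. Equal-tailed credible intervals for this functional then have asymptotically exact coverage, whether or not the working models are correct.

\subsection{A model that attains the bound}\label{sec:sharp}

Let $\X=[0,1]$, let $\theta$ be the mean and let $F_0$ be uniform, so that $\Sigma=\sigma^2=1/12$. Denote by $G_t$ the exponential tilt of $F_0$ with mean $t$.

\begin{model}\label{mod:sharp}
Fix $0<\epsilon<1$. Independently draw $t$ uniformly from $(0,1)$, $y$ uniformly from $\{0,1\}$, and an integer $T\ge1$ with probability proportional to $e^{-\epsilon\sqrt T}$. Set
$F=(1-\epsilon/\sqrt T)\,G_t+(\epsilon/\sqrt T)\,\delta_y$.
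\end{model}

\begin{proposition}\label{prop:sharp}
Under Model \ref{mod:sharp}, $R_n=2\epsilon\sqrt n+O(\log n)$, and the limit shape is
$\frac12\Nor(-\epsilon/2,\sigma^2)+\frac12\Nor(\epsilon/2,\sigma^2)$. For every $v$, the supremum over $h,h'$ of the left side of Eqn.~\eqref{eq:bound} equals the right side.
\end{proposition}

Thus the constant in Theorem \ref{thm:shape} cannot be improved. Moreover, the condition $R_n=o(\sqrt n)$ in Theorem \ref{thm:rep} cannot be weakened to $\limsup R_n/\sqrt n\le c$ for any $c>0$.

\section{Discussion and conclusion}

The marginal prior of a functional is a free choice, while the shape of its effective likelihood is tied to the predictive quality of the model. For the functionals and distributions of Section \ref{sec:priors}, every limit shape belongs to a coherent model with the required marginal prior. Coherence alone therefore does not distinguish among likelihood-free procedures in large samples. Coherence together with a regret of smaller order than $\sqrt n$ does, since it forces the covariance that frequentist calibration would have selected.

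The results have limits. Theorems \ref{thm:rep} and \ref{thm:shape} use a bounded influence function, and they do not rule out a bias $b$. Removing that bias is the purpose of methods such as those of \citet{ray} and \citet{yiu}. Small regret is also not necessary for a calibrated posterior. A Dirichlet process with a nonatomic base distribution has regret of order at least $n\log n$ at nonatomic $F_0$, so Section \ref{sec:theory} places no restriction on it. Theorem \ref{thm:any} is proved for moment functionals, and its priors are not intended for computation. Finally, at the critical order $R_n\asymp\sqrt n$ we have a sharp necessary condition on the shape, but we do not know whether every Lipschitz $L$ is attainable.

\appendix

\section{Asymptotics}\label{app:asym}

\subsection*{Two preliminary results}

Expectations are taken under sampling from $F_0$. Let $z_n$ be the density, with respect to $F_0^n$, of the absolutely continuous part of $M_n$. We choose versions of $z_n$ and of the posterior that are symmetric in the observations. Then $z_n>0$ almost surely, $\E z_n\le1$ and $R_n=-\E\log z_n$. Since $\E\log^+z_n\le1$, Markov's inequality gives
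\begin{equation}\label{eq:markov}
P(z_n<e^{-c})\le(R_n+1)/c,\qquad c>0.
\end{equation}
We write $\Pi\{\,\cdot\mid x\}$ for posterior expectation as well as posterior probability.

\begin{lemma}\label{lem:key}
Let $a\ge0$ be bounded and measurable on $\X$, and let $\chi(x,F)\ge0$ be jointly measurable. For $F_0^n$-almost every $x$,
\[
\int z_{n+k}(x,y)\,\Pi\{\chi(x,F)\mid x,y\}\prod_{i=1}^ka(y_i)\,F_0^k(\dd y)\le z_n(x)\,\Pi\{\chi(x,F)(Fa)^k\mid x\}.
\]
\end{lemma}

\begin{proof}
Let $A\subset\X^n$ avoid an $F_0^n$-null set that carries the singular part of $M_n$. Integrate the left side over $A$ with respect to $F_0^n$, and use $z_{n+k}F_0^{n+k}\le M_{n+k}$. The result is at most
$\int\!\int_A\chi(x,F)(Fa)^kF^n(\dd x)\Pi(\dd F)$, which is the integral of the right side over $A$.
\end{proof}

Taking $a=\chi=1$ gives $\E(z_{n+k}/z_n)\le1$. By Jensen's inequality, $R_n$ is nondecreasing.

\begin{lemma}\label{lem:lin}
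Suppose that Assumption \ref{as} holds and that the posterior contracts at the root-$n$ rate. Along any sequence of sample sizes on which $R_n=o(n)$, and for every $\epsilon>0$,
\[
\Pi\{\sqrt n\,|\theta(F)-\theta_0-F\psi|>\epsilon\mid\tilde X_n\}\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
By Assumption \ref{as}, it suffices to show that $A=\{F:|Fg_0-F_0g_0|>\delta\}$ has vanishing posterior probability for each $\delta>0$. We use the testing argument of \citet{schwartz}. Let $\phi_n$ indicate that the sample mean of $g_0$ is further than $\delta/2$ from $F_0g_0$. By Hoeffding's inequality, $\E\phi_n\to0$ and, for some $c>0$,
\[
\E\{(1-\phi_n)z_n\Pi(A\mid\tilde X_n)\}\le\int_AF^n(1-\phi_n)\,\Pi(\dd F)=O(e^{-cn}).
\]
By Eqn.~\eqref{eq:markov}, $z_n\ge e^{-cn/2}$ with probability tending to one.
\end{proof}

\subsection*{Splitting a batch of observations}

Fix $\lambda\in\R^d\setminus\{0\}$ and define
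\[
v=\Sigma\lambda,\qquad t=\|v\|_*=\sup|\lambda^\top\psi|,\qquad u=\lambda^\top\psi/t,\qquad k=\lfloor2t\sqrt n\rfloor .
\]
Mark each of $X_{n+1},\ldots,X_{n+k}$ independently, as positive with probability $\{1+u(X_i)\}/2$ and as negative otherwise. The number $K$ of positive marks is Binomial$(k,1/2)$, so $K/\sqrt n\to t$ in probability. Given the marks, the observations are independent. The positive ones have law $(1+u)F_0$ and the negative ones have law $(1-u)F_0$.

Let $\D_0=\tilde X_n$, let $\D_1$ consist of $\D_0$ and the positive observations, and let $\D_2=\tilde X_{n+k}$. Write $\mathcal G_i$ for the $\sigma$-field generated by the marks and the observations in $\D_i$, and put $W_i=z(\D_i)/z(\D_0)$. Since $F_0(u\psi)=v/t$, the statistic $\Delta$ computed from these samples satisfies
\begin{equation}\label{eq:shift}
\Delta(\D_1)=\Delta_n+v+o_P(1),\qquad \Delta(\D_2)=\Delta_n+o_P(1).
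\end{equation}
Put $H=H(F)=\sqrt n\,F\psi$. Uniformly for $H$ in bounded sets, in probability,
\begin{equation}\label{eq:tilt}
(1+Fu)^Ke^{-\lambda^\top H}\to1,\qquad(1-Fu)^{k-K}e^{\lambda^\top H}\to1 .
\end{equation}

\begin{lemma}\label{lem:contig}
Given $K$, let $\Lambda$ be the density of a random permutation of $\D_1$ with respect to $F_0^m$, where $m=n+K$. Then $F_0^m\Lambda^2\le e^{4t^2}$. Along deterministic values with $K/\sqrt n\to t$,
\[
F_0^m\left|\Lambda-\exp(\lambda^\top\Delta_m-\tfrac12\lambda^\top\Sigma\lambda)\right|\to0.
\]
\end{lemma}

\begin{proof}
The density $\Lambda$ is the average of $\prod_{i\in S}\{1+u(x_i)\}$ over the subsets $S$ of size $K$. Put $s=F_0u^2\le1$. A given $j$-element set lies in a uniformly chosen $S$ with probability at most $(K/m)^j$. Hence, for independent $S$ and $S'$,
\[
F_0^m\Lambda^2=\E(1+s)^{|S\cap S'|}\le\sum_j\binom Kj(sK/m)^j=(1+sK/m)^K\le e^{4t^2}.
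\]
Let $\Lambda'=\prod_{i\le m}\{1+(K/m)u(x_i)\}$. We have $F_0^m(\Lambda\Lambda')=(1+sK/m)^K$ and $F_0^m\Lambda'^2=(1+sK^2/m^2)^m$. Both tend to $e^{st^2}$, so $F_0^m(\Lambda-\Lambda')^2\to0$. A Taylor expansion gives $\log\Lambda'=\lambda^\top\Delta_m-\frac12\lambda^\top\Sigma\lambda+o_P(1)$. Both $\Lambda'$ and $\exp(\lambda^\top\Delta_m)$ have bounded second moments, so the convergence holds in mean.
\end{proof}

In particular, symmetric events whose $F_0^m$-probability vanishes uniformly over $n\le m\le n+k$ also have vanishing probability for $\D_1$. Root-$n$ contraction, a limit shape and the conclusion of Lemma \ref{lem:lin} therefore carry over to $\D_1$.

\subsection*{Proof of Theorem \ref{thm:rep}}

\emph{Step 1: stability at most sample sizes.}
Let $\chi_1,\chi_2,\ldots$ be dense, in the supremum norm, among the continuous functions from $\R^d$ to $[0,1]$ that vanish at infinity. Put $\chi_0=0$. For $N$ a power of two, consider the augmented priors
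\[
\Pi^{i,N}(\dd F)\propto\{1+\chi_i(\sqrt N\,F\psi)\}\,\Pi(\dd F).
\]
Their regrets $R^{i,N}_m$ are nondecreasing in $m$ and lie within $\log2$ of $R_m$. For fixed $i$, a fixed integer $M$ and large $N$,
\[
\sum_{n=N}^{2N-1}\left(R^{i,N}_{n+M\lceil\sqrt N\rceil}-R^{i,N}_n\right)\le M\lceil\sqrt N\rceil R^{i,N}_{3N}=o(N).
\]
For $N\le n<2N$, define
\[
e_n=\sum_{i\ge0,\,M\ge1}2^{-i-M}\min\left(1,\;R^{i,N}_{n+M\lceil\sqrt N\rceil}-R^{i,N}_n\right).
\]
The Ces\`aro means of $e_n$ tend to zero, so $e_n\to0$ along a set $\mathcal N$ of density one. From now on $n\in\mathcal N$.

Let $j=j_n=O(\sqrt n)$ be nonnegative integers. For each $i$, the ratio $W=z^{i,N}_{n+j}/z^{i,N}_n$ has $\E W\le1$ and $\E\log W\to0$. Thus $\E(W-1-\log W)\to0$, and $W\to1$ in probability. Also, $z_m^{i,N}/z_m$ equals $\Pi\{1+\chi_i(\sqrt NF\psi)\mid\tilde X_m\}$ times a factor that does not depend on $m$. For every continuous $\chi$ with values in $[0,1]$ that vanishes at infinity, it follows that
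\begin{equation}\label{eq:stable}
z_{n+j}/z_n\to1,\qquad\Pi\{\chi(H)\mid\tilde X_{n+j}\}-\Pi\{\chi(H)\mid\tilde X_n\}\to0
\end{equation}
in probability. To pass from the scale $\sqrt N$ to $\sqrt n$, we used that $\{\chi(c\,\cdot):1\le c\le\sqrt2\}$ is compact in the supremum norm.

\emph{Step 2: the response to a biased batch.}
Let $\chi$ as above have compact support, and define
\begin{align*}
S_0&=\Pi\{\chi(H)\mid\D_0\},\\
S_1&=W_1\,\Pi\{\chi(H)(1+Fu)^{-K}\mid\D_1\},\\
S_2&=W_2\,\Pi\{\chi(H)(1+Fu)^{-K}(1-Fu)^{-(k-K)}\mid\D_2\}.
\end{align*}
For large $n$, Lemma \ref{lem:key} shows that this is a nonnegative supermartingale for $(\mathcal G_i)$. By Eqns.~\eqref{eq:tilt} and \eqref{eq:stable}, $S_2-S_0\to0$ in probability. Since $S_0\le1$, we get $\E(S_0-S_2)^+\to0$. The inequality $S_1\ge\E(S_2\mid\mathcal G_1)$ now gives $\E(S_0-S_1)^+\to0$, and $\E S_1\le\E S_0$ gives $\E|S_1-S_0|\to0$. Hence, in probability,
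\begin{equation}\label{eq:response}
W_1\,\Pi\{\chi(H)e^{-\lambda^\top H}\mid\D_1\}-\Pi\{\chi(H)\mid\D_0\}\to0.
\end{equation}
The posterior laws of $H$ given $\D_0$ and $\D_1$ are tight in probability, by Lemmas \ref{lem:lin} and \ref{lem:contig}. Taking $\chi=1$ on a large ball shows that $W_1$ is bounded in probability.

\emph{Step 3: independence.}
For $\Delta\in\R^d$ and a probability measure $\pi$, let $\Psi(\Delta,\pi)$ be the probability measure proportional to $\exp(-h^\top\Sigma^{-1}\Delta-|h|^2)\pi(\dd h)$. This map is continuous. For a sample $\D$ of size $m$, let $\nu^\circ(\D)$ be its value at $\Delta(\D)$ and the posterior law of $\sqrt mF\psi$.

Work along a subsequence on which $(\Delta_n,\pi_n)\to(\Delta,\pi)$ in distribution, and put $\nu^\circ=\Psi(\Delta,\pi)$. By Lemma \ref{lem:lin}, tightness and Eqn.~\eqref{eq:stable},
\begin{equation}\label{eq:unbiased}
\big(\Delta_{n+j},\nu^\circ(\tilde X_{n+j})\big)\to(\Delta,\nu^\circ)\quad\text{in distribution, whenever }j=O(\sqrt n).
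\end{equation}
Pass to a further subsequence on which $W_1$ and the posterior law of $H$ given $\D_1$ converge jointly with $(\Delta_n,\pi_n)$, to $W$ and $\pi'$. Eqn.~\eqref{eq:response} gives $We^{-\lambda^\top h}\pi'(\dd h)=\pi(\dd h)$ almost surely. As $\lambda=\Sigma^{-1}v$, this implies $\Psi(\Delta+v,\pi')=\nu^\circ$. By Eqn.~\eqref{eq:shift}, $\nu^\circ(\D_1)\to\nu^\circ$ in distribution.

Let $\varphi\ge0$ be a bounded continuous function of a probability measure. Condition on $K$, and apply Lemma \ref{lem:contig} and Eqn.~\eqref{eq:unbiased}. The exponentials are uniformly integrable, so
\[
\E\varphi(\nu^\circ)=\lim\E\varphi\{\nu^\circ(\D_1)\}=\E\left\{\varphi(\nu^\circ)\exp(\lambda^\top\Delta-\tfrac12\lambda^\top\Sigma\lambda)\right\}.
\]
This holds for every $\lambda$. By uniqueness of Laplace transforms, the measure $A\mapsto\E\{\varphi(\nu^\circ);\Delta\in A\}$ is $\E\varphi(\nu^\circ)$ times $\Nor(0,\Sigma)$. Thus $\nu^\circ$ is independent of $\Delta$. Eqn.~\eqref{eq:rep} holds with $\nu(\dd h)=\exp(\frac12h^\top\Sigma^{-1}h+|h|^2)\nu^\circ(\dd h)$. \qed

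\subsection*{Proof of Theorem \ref{thm:shape}}

\emph{Step 1: a batch with small regret.}
Fix $\lambda\ne0$, and take integers $N\to\infty$ with $R_N/\sqrt N\to\rho$. Fill $[N^{3/4},N]$ with consecutive intervals of the form $[n,n+k]$. Each increases $\sqrt n$ by $t+o(1)$, so there are $\{1+o(1)\}\sqrt N/t$ of them. Choosing an interval with the least increment of regret gives a sequence of $n$ along which
\begin{equation}\label{eq:cheap}
\limsup\,(R_{n+k}-R_n)\le\rho t,\qquad R_{n+k}\le R_N=o(n).
\end{equation}
We work along this sequence. Write $P_i$ for the posterior law of $H-\Delta_n$ given $\D_i$, and put $\mu_v=\mu(\cdot-v)$. A limit shape implies root-$n$ contraction. Lemmas \ref{lem:lin} and \ref{lem:contig} and Eqn.~\eqref{eq:shift} therefore give $P_0\to\mu$, $P_1\to\mu_v$ and $P_2\to\mu$, weakly in probability.

\emph{Step 2: comparison of two windows.}
Let $A,A'$ be bounded nonempty Borel sets whose boundaries are null for $\mu$ and $\mu_v$. Define
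\[
U=W_1\frac{P_1(A)}{P_0(A)},\qquad U'=\frac{W_2}{W_1}\frac{P_2(A')}{P_1(A')},
\]
with $0/0=0$. By Lemma \ref{lem:key}, a numerator vanishes almost surely when its denominator does. Hence
\begin{equation}\label{eq:product}
W_2\,P_1(A)P_2(A')=UU'\,P_0(A)P_1(A').
\end{equation}
Apply Lemma \ref{lem:key} first to $U'$ given $\mathcal G_1$ and then to $U$ given $\mathcal G_0$. Using $1+x\le e^x$, we obtain $\E(UU'\mid\mathcal G_0)\le c_n$, where
\[
c_n=\exp\left\{\frac K{t\sqrt n}\sup_{h\in A}\lambda^\top(\Delta_n+h)-\frac{k-K}{t\sqrt n}\inf_{h\in A'}\lambda^\top(\Delta_n+h)\right\}.
\]
In probability, $c_n\to c=\exp(\sup_A\lambda^\top h-\inf_{A'}\lambda^\top h)$.

Suppose that $\mu_v(A)\mu(A')>0$, and take any $r>c\,\mu(A)\mu_v(A')/\{\mu_v(A)\mu(A')\}$. By Eqn.~\eqref{eq:product}, $W_2\le rUU'/c_n$ on an event $E_n$ whose probability $q_n$ tends to one. Thus $\E(W_2;E_n)\le r$, while $\E W_2\le1$. Jensen's inequality on $E_n$ and on its complement gives
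\[
-(R_{n+k}-R_n)=\E\log W_2\le q_n\log(r/q_n)-(1-q_n)\log(1-q_n)\to\log r .
\]
By Eqn.~\eqref{eq:cheap}, $r\ge e^{-\rho t}$. We conclude that
\[
\mu_v(A)\,\mu(A')\le e^{\rho t}c\,\mu(A)\,\mu_v(A'),
\]
and this is trivial if the left side vanishes.

Put $\mu^\lambda(\dd h)=e^{\lambda^\top h}\mu(\dd h)$. Apply the last inequality to pairs of small cubes from nested grids with null boundaries, sum, and let the mesh tend to zero. This yields
\begin{equation}\label{eq:measures}
\mu_v(A)\,\mu^\lambda(A')\le e^{\rho\|v\|_*}\,\mu^\lambda(A)\,\mu_v(A')
\end{equation}
for grid cubes, and hence for all bounded Borel sets $A,A'$.

\emph{Step 3: the density.}
Eqn.~\eqref{eq:measures} holds for every $v$, with $\lambda=\Sigma^{-1}v$. Take for $A'$ a fixed ball of positive $\mu$-measure. Then $\mu_v\le C_v\mu^\lambda$, with $C_v$ bounded for $|v|\le1$. In particular, translations preserve the null sets of $\mu$. Fubini's theorem applied to $\int\mu(A-v)\,\dd v$ then shows that $\mu$ is equivalent to Lebesgue measure.

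Write its density as $\exp\{-\frac12h^\top\Sigma^{-1}h+L(h)\}$, so that
\[
\frac{\dd\mu_v}{\dd\mu^\lambda}(h)=\exp\left\{-\tfrac12v^\top\Sigma^{-1}v+L(h-v)-L(h)\right\}.
\]
Let $c^+(v)$ and $c^-(v)$ be the essential supremum and infimum of $L(\cdot-v)-L$. We have shown that $c^+\le C$ on the unit ball for some $C>0$. Eqn.~\eqref{eq:measures} says that $c^+(v)-c^-(v)\le\rho\|v\|_*$.

For $0<|v|\le1$ and $m=\lfloor1/|v|\rfloor$, telescoping gives $mc^-(v)\le c^+(mv)\le C$. Hence $c^+(v)\le C/m+\rho\|v\|_*\le C'|v|$. The same applies to $-v$, so $|L(h-v)-L(h)|\le C'|v|$ for almost every $h$. It follows that $L$ is locally essentially bounded and that its mollifications are $C'$-Lipschitz. Thus $L$ has a Lipschitz version, and for this version the bound on $c^+-c^-$ is Eqn.~\eqref{eq:bound}. \qed

\section{Details regarding Section \ref{sec:priors}}\label{app:prior}

\subsection*{Ingredients of the prior}

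Throughout, $G$ is Lebesgue measure on $\X$, and $C$ denotes constants that do not depend on $n$, on the level $\ell$ introduced below, or on $f\in\F$. After an invertible affine transformation of $g$, we may assume that $a_i=g_i$ for $1\le i\le d$ and $a_0=1-\sum_ig_i$ are all nonnegative. The set $\K=\{Fg:F\in\F\}$ is a compact convex subset of $\Theta$. Let $\K_c$ denote its closed $c$-neighbourhood, and fix $\delta>0$ with $\K_{3\delta}\subset\Theta$.

\emph{Levels.}
Choose a nondecreasing sequence $b_\ell\to\infty$ such that $1\le b_\ell\le\ell$ and $b_{\ell+1}\le2b_\ell$, and such that $b_\ell\le\inf_{n\ge4^\ell}\rho_n/\sqrt n$ for all large $\ell$. Let $\ell_n$ be the largest $\ell$ with $b_\ell4^\ell\le n$, and put $r_n=n2^{-\ell_n}$. Since $n<8b_{\ell_n}4^{\ell_n}$,
\begin{equation}\label{eq:rn}
r_n/8<b_{\ell_n}2^{\ell_n}\le r_n,\qquad b_{\ell_n}\le r_n^2/n<8b_{\ell_n}.
\end{equation}
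Hence $r_n/\sqrt n\to\infty$, $r_n=o(\rho_n)$ and $n16^{-\ell_n}\to0$.

At level $\ell$, put $\gamma=2^{-\ell}$ and $\eta=16^{-\ell}$, and divide $\X$ into congruent cubical cells of diameter at most $\eta^{1/\beta}$. A bar denotes averaging over cells with respect to $G$. Then
\begin{equation}\label{eq:bar}
|g-\bar g|\le C\eta,\qquad|\log f-\log\bar f|\le C\eta\quad(f\in\F).
\end{equation}

\emph{Digits.}
By Lyapunov's convexity theorem, a measurable set can be split into two parts with equal volumes and equal integrals of $g$. Split each cell in this way, then split each part, and continue. Under $G$, the successive labels are independent fair bits, independent of the cell. By martingale convergence, the conditional mean of $g$ given the cell and all the labels is $\bar g$.

From disjoint subsequences of the labels, form independent uniform variables $U_*$ and $U_{i,m}$, for $0\le i\le d$ and $m\ge1$. Any density that is a function of the cell and of these variables gives $g$ and $\bar g$ the same mean. For $j=(j_0,\ldots,j_d)$ with positive integer coordinates, define
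\[
A_{\ell,j}=\{x:U_{i,j_i}(x)\le e^{-\gamma\bar a_i(x)}\text{ for }0\le i\le d\}.
\]
Since $\sum_i\bar a_i=1$, this set occupies the fraction $e^{-\gamma}$ of every cell.

\emph{Tilts.}
For $f\in\F$ and $t\in\K_{2\delta}$, let $\bar f_t=\bar f\exp\{\lambda_t^\top\bar g-\Lambda(\lambda_t)\}$ be the tilt under which $\bar g$ has mean $t$. Here $\Lambda(\lambda)=\log\int e^{\lambda^\top\bar g}\bar f\,\dd G$.

For $\ell$ at least some fixed $\ell_*\ge1$, this tilt exists and $|\lambda_t|\le C$. Indeed, for every unit vector $e$ there is a point at which $e^\top(g-t)\ge\delta$. By uniform continuity, $e^\top(\bar g-t)\ge\delta/2$ on a set whose volume is bounded below. The convex function $\Lambda(\lambda)-\lambda^\top t$ is therefore at least $\delta|\lambda|/2-C$, and it vanishes at the origin. Its minimizer is $\lambda_t$. After increasing $\ell_*$, the Hessian of $\Lambda$ is uniformly bounded above and below on bounded sets, because $\mathrm{Cov}_G(\bar g)\to\mathrm{Cov}_G(g)$, which is positive definite. Thus $|\lambda_t-\lambda_{t'}|\le C|t-t'|$.

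For data $x_1,\ldots,x_n$, put $S_i=\sum_r\bar a_i(x_r)$ and $s=(S_1,\ldots,S_d)/n$. Note that $\sum_{i=0}^dS_i=n$. The log-likelihood ratio of $\bar f_t$ to $\bar f$ is $n\{\lambda_t^\top s-\Lambda(\lambda_t)\}$, and $\lambda_t^\top t\ge\Lambda(\lambda_t)$. Hence
\begin{equation}\label{eq:lik1}
\textstyle\prod_r\bar f_t(x_r)\ge e^{-Cn|s-t|}\prod_r\bar f(x_r).
\end{equation}
If $s\in\K_{2\delta}$, the log-likelihood is maximized at $t=s$, and a second-order expansion gives
\begin{equation}\label{eq:lik2}
\textstyle e^{-Cn|s-t|^2}\prod_r\bar f_s(x_r)\le\prod_r\bar f_t(x_r)\le\prod_r\bar f_s(x_r).
\end{equation}

\subsection*{The prior and its marginal}

\begin{model}\label{mod:main} (The prior $\Pi_1$)
\begin{enumerate}
\item Independently draw $\ell\ge\ell_*$ with probability $\kappa_\ell\propto\exp(-b_\ell2^\ell)$, an index $j$ with probability $w_j\propto\prod_{i=0}^dj_i^{-4}$, and $f\sim\Pi_0$.
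\item Put $T_j=1+\gamma^{-1}\sum_{i=0}^d\log j_i$. Let $t_j$ be the Euclidean projection of $(\log j_1,\ldots,\log j_d)/(\gamma T_j)$ onto $\K_\delta$.
\item Independently draw $Z\sim\mu_{t_j}$ and $Y,Y'$ uniform on $[0,1]^d$. Put $\xi=Z/\sqrt{T_j}+Y/T_j$ if this vector has norm at most $\delta\gamma$, and $\xi=\delta\gamma Y'/d$ otherwise.
\item Let $F$ have density
\[
e^\gamma\,\mathbf 1_{A_{\ell,j}}(x)\left[(1-\gamma)\bar f_{t_j}(x)+\gamma\,\bar f_{t_j+\xi/\gamma}(x)\,\eta^{-1}\mathbf 1\{U_*(x)\le\eta\}\right].
\]
\end{enumerate}
\end{model}

The cell average of the last expression is $(1-\gamma)\bar f_{t_j}+\gamma\bar f_{t_j+\xi/\gamma}$. It is therefore a probability density, and $\theta(F)=t_j+\xi\in\K_{2\delta}$ exactly. Given $(\ell,j)$, the density of $\xi$ is at most $T_j^d+(d/\delta\gamma)^d$. We have $\sum_jw_jT_j^d\le C2^{\ell d}$ and $\sum_\ell\kappa_\ell2^{\ell d}<\infty$. Thus $\theta$ has under $\Pi_1$ a bounded density $q$, supported in $\K_{2\delta}$. Choose $\epsilon\in(0,1)$ with $\epsilon q\le p_\theta$.

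Let $O$ be an open dense subset of $\X$ with $G(O)\le1/2$. Under $G(\cdot\mid O)$, the law of $g$ has support $g(\X)$. For each $t\in\Theta$, there is therefore an exponential tilt $F^*_t$ of $G(\cdot\mid O)$ under which $g$ has mean $t$, and it depends continuously on $t$. Define
\[
\Pi=\epsilon\,\Pi_1+\int_\Theta\delta_{F^*_t}\{p_\theta(t)-\epsilon q(t)\}\,\dd t .
\]
This prior has marginal $p_\theta$. Its second term has posterior probability zero once an observation falls outside $O$, which happens with probability tending to one.

\subsection*{Proof of Theorem \ref{thm:any}}

Fix $F_0\in\F_0$, with density $f_0$.

\emph{Step 1: reading the sums.}
Let $\ell-\ell_n$ be bounded, so that $n\eta\to0$ and $\gamma\sqrt n\to\infty$. By Eqn.~\eqref{eq:bar}, the likelihood ratio of $f_0^n$ to $\bar f_0^n$ tends to one uniformly. In bounding probabilities and expectations of nonnegative variables, we may therefore sample from $\bar f_0$ at the cost of a factor two. Under $\bar f_0$, the digits are independent uniform variables, independent of the cells.

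Let $\mathcal J_i$ be the set of $m$ such that $U_{i,m}(X_r)\le e^{-\gamma\bar a_i(X_r)}$ for all $r\le n$. The whole sample lies in $A_{\ell,j}$ exactly when $j\in\mathcal J=\prod_i\mathcal J_i$. Given the cells, the events $\{m\in\mathcal J_i\}$ are independent, with probabilities $p_i=e^{-\gamma S_i}$. Thus $J_i=\min\mathcal J_i$ is geometric, with $P(p_iJ_i\le x)\le x$ and $P(p_iJ_i>x)\le e^{1-x}$. Put $J=(J_0,\ldots,J_d)$ and
\[
\mathcal E_j=\textstyle\sum_{i=0}^d|\log j_i-\gamma S_i| .
\]
The two tail bounds give $\E\,\mathcal E_J\le C$.

For any $j$ we have $|T_j-n|\le1+\mathcal E_j/\gamma$. The coordinates $t'_i=\log j_i/(\gamma T_j)$ lie in $[0,1]$ and satisfy $nt_i'-S_i=(n-T_j)t_i'+\gamma^{-1}\log j_i-S_i$. Projection is a contraction, so
\begin{equation}\label{eq:read}
|T_j-n|+n|t_j-s|\le C(1+\mathcal E_j/\gamma)+n\,\mathrm{dist}(s,\K_\delta).
\end{equation}
Also $\mathrm{dist}(s,\K_\delta)\le|s-\theta_0|$ and $\E|s-\theta_0|\le C/\sqrt n$.

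\emph{Step 2: the regret.}
Retain only $\ell=\ell_n$ and $j=J$ in the marginal density $m$ of the data. We have $e^\gamma(1-\gamma)\ge e^{-\gamma}$ for $\gamma\le1/2$. By Eqns.~\eqref{eq:bar} and \eqref{eq:lik1}, for large $n$,
\[
m(\tilde X_n)\ge\tfrac12\,\epsilon\,\kappa_{\ell_n}w_J\,e^{-n\gamma-Cn|s-t_J|}\int\prod_rf(X_r)\,\Pi_0(\dd f).
\]
Here $n\gamma=r_n$, $-\log\kappa_{\ell_n}\le r_n+C$ and $-\log w_J\le4r_n+4\mathcal E_J+C$. Eqn.~\eqref{eq:read} gives $\E\,n|s-t_J|\le C\sqrt n$. Therefore
\[
R_n(\Pi,F_0)\le6r_n+C\sqrt n+R_n(\Pi_0,F_0)\le7r_n
\]
for large $n$. This proves (i).

\emph{Step 3: only levels near $\ell_n$ matter.}
Let $m_\ell$ and $m_{\ell,j}$ be the marginal densities of the data under Model \ref{mod:main} given $\ell$ and given $(\ell,j)$. For a fixed positive integer $M$, Eqn.~\eqref{eq:rn} gives
\[
\E\sum_{\ell>\ell_n+M}\kappa_\ell\frac{m_\ell}{f_0^n}\le\sum_{\ell>\ell_n+M}\kappa_\ell\le C\exp(-2^Mr_n/8).
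\]
For the lower levels we use the square-root bound of \citet{walker}. The density $m_{\ell,j}$ vanishes outside $A_{\ell,j}^n$, and $F_0(A_{\ell,j})\le1-2^{-\ell}/(2B)$. By the Cauchy--Schwarz inequality,
\[
\E(m_{\ell,j}/f_0^n)^{1/2}\le F_0(A_{\ell,j})^{n/2}\le\exp\{-n2^{-\ell}/(4B)\}.
\]
Since $\sum_jw_j^{1/2}<\infty$,
\[
\E\Big(\sum_{\ell<\ell_n-M}\kappa_\ell\frac{m_\ell}{f_0^n}\Big)^{1/2}\le C\exp\{-2^Mr_n/(4B)\}.
\]
By Markov's inequality, both sums are $o_P[\exp\{-2^Mr_n/(16B)\}]$. Eqn.~\eqref{eq:markov} and Step 2 show that $z_n=m/f_0^n$ is at least $\exp\{-2^Mr_n/(16B)\}$, except with probability at most $128B/2^M$. Outside that event, the posterior probability of $|\ell-\ell_n|>M$ is $o_P(1)$. As $M$ is arbitrary, it suffices to prove (ii) for the posterior conditional on $\ell=\ell_n+c$, for each fixed integer $c$.

\emph{Step 4: the posterior at one level.}
With probability tending to one, $s\in\K_\delta$ and no observation has $U_*\le\eta$. On this event the likelihood is proportional to $\mathbf 1\{j\in\mathcal J\}\prod_r\bar f_{t_j}(X_r)$, which does not involve $\xi$. Given $j$, the posterior of $\xi$ is thus its prior. The posterior of $j$ is proportional to
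\[
w_j\,\mathbf 1\{j\in\mathcal J\}\,I(t_j),\qquad I(t)=\int\prod_r\bar f_t(X_r)\,\Pi_0(\dd f).
\]
Eqn.~\eqref{eq:read} gives $n|t_J-s|^2=O_P\{1/(n\gamma^2)\}=o_P(1)$. By Eqn.~\eqref{eq:lik2}, $\sup_jI(t_j)\le I(s)\le\{1+o_P(1)\}I(t_J)$.

For an integer $N\ge1$, put $\Gamma_i(N)=\sum_{m\in\mathcal J_i,\,m>NJ_i}(J_i/m)^4$. The posterior probability that $j_i>NJ_i$ for some $i$ is at most
\[
\{1+o_P(1)\}\sum_i\Gamma_i(N)\prod_{i'\ne i}\{1+\Gamma_{i'}(1)\}.
\]
Under $\bar f_0$ and given the cells, the sets $\mathcal J_i$ are independent. Given also $J_i$, each later index belongs to $\mathcal J_i$ with probability $p_i$. Hence the conditional mean of $\Gamma_i(N)$ given the cells is at most $p_i\,\E(J_i\mid\text{cells})/(3N^3)=1/(3N^3)$. The sum in the last display therefore has mean at most $C/N^3$.

Since $j_i\ge J_i$ on $\mathcal J$, a draw $j$ from the posterior satisfies $\mathcal E_j=O_P(1)$, jointly over the data and the draw. Let $\hat\theta_n=\theta_0+\Delta_n/\sqrt n$ be the sample mean of $g$, so that $|\hat\theta_n-s|\le C\eta$. Eqn.~\eqref{eq:read} and $\gamma\sqrt n\to\infty$ now give
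\[
T_j/n\to1,\qquad\sqrt n(t_j-\hat\theta_n)\to0,\qquad t_j\to\theta_0
\]
in probability.

The family $\{\mu_t:t\in\K_\delta\}$ is tight and $\gamma\sqrt{T_j}\to\infty$. Thus the second alternative in item 3 of Model \ref{mod:main} has vanishing probability. Apart from it,
\[
\sqrt n(\theta-\hat\theta_n)=\sqrt{n/T_j}\,Z+\sqrt n(t_j-\hat\theta_n)+\sqrt n\,Y/T_j,\qquad Z\sim\mu_{t_j}.
\]
The law of this vector, given the data and $j$, converges weakly to $\mu_{\theta_0}$ in probability. Under the additional hypothesis it converges in total variation, because translations and dilations act continuously on $L^1(\R^d)$. Averaging over the posterior of $j$ proves (ii). \qed

\section{Details regarding Section \ref{sec:sharp}}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Almost surely no observation equals $0$ or $1$. The likelihood is then $(1-\epsilon/\sqrt T)^n$ times the likelihood of $G_t$. Hence $t$, $y$ and $T$ remain independent a posteriori, and $y$ remains uniform. The parametric family $(G_t)$ has regret $O(\log n)$ by the prior mass bound, and $\sqrt n(t-\bar X_n)$ has the posterior limit $\Nor(0,\sigma^2)$ \citep[Theorem 10.1]{vdv}.

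The unnormalized posterior weight of $T$ is at most $\exp\{-\epsilon(\sqrt T+n/\sqrt T)\}$. At $T=n$ it equals $\exp\{-2\epsilon\sqrt n+O(1)\}$. The terms with $T>16n$ contribute $O(\sqrt n\,e^{-4\epsilon\sqrt n})$. The weights therefore sum to $\exp\{-2\epsilon\sqrt n+O(\log n)\}$, which gives the regret. The same bounds show that $T/n\to1$ under the posterior. Since $\theta=t+\epsilon(y-t)/\sqrt T$, the limit shape is as stated.

For this shape, $L(h)=\log\cosh\{\epsilon h/(2\sigma^2)\}$ up to a constant. Its derivative increases from $-\epsilon/(2\sigma^2)$ to $\epsilon/(2\sigma^2)$. The supremum of the left side of Eqn.~\eqref{eq:bound} is thus $\epsilon|v|/\sigma^2$. On the right side, $\rho=2\epsilon$ and $\|v\|_*=|v|/(2\sigma^2)$.
\end{proof}

Here every limit in Theorem \ref{thm:rep} would require $\nu(\dd h)\propto\cosh\{\epsilon(h-\Delta)/(2\sigma^2)\}\,\dd h$. This measure determines $\Delta$, so it is not independent of $\Delta$.

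\begin{thebibliography}{99}\small
\bibitem[Barron(1998)]{barron} Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. \emph{Bayesian Statistics 6}, 27--52.
\bibitem[Barron et~al.(1999)]{bsw} Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.} 27, 536--561.
\bibitem[Bickel and Kleijn(2012)]{bickel} Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein--von Mises theorem. \emph{Ann. Statist.} 40, 206--237.
\bibitem[Bissiri et~al.(2016)]{bissiri} Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. \emph{J. R. Statist. Soc. B} 78, 1103--1130.
\bibitem[Castillo and Rousseau(2015)]{castillo} Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.
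\bibitem[Chernozhukov and Hong(2003)]{chern} Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. \emph{J. Econometrics} 115, 293--346.
\bibitem[Kessler et~al.(2015)]{kessler} Kessler, D. C., Hoff, P. D. and Dunson, D. B. (2015). Marginally specified priors for non-parametric Bayesian estimation. \emph{J. R. Statist. Soc. B} 77, 35--58.
\bibitem[Lazar(2003)]{lazar} Lazar, N. A. (2003). Bayesian empirical likelihood. \emph{Biometrika} 90, 319--326.
\bibitem[McAlinn and Takanashi(2026)]{mcalinn} McAlinn, K. and Takanashi, K. (2026). When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.
\bibitem[Meng and Stephens(2022)]{meng} Meng, V. Y. and Stephens, D. A. (2022). Targeting functional parameters with semiparametric Bayesian inference. arXiv:2204.09862.
\bibitem[O'Donnell and Wimmer(2007)]{odonnell} O'Donnell, R. and Wimmer, K. (2007). Approximation by DNF: examples and counterexamples. \emph{Proc. ICALP 2007}, 195--206.
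\bibitem[Owhadi et~al.(2015)]{owhadi} Owhadi, H., Scovel, C. and Sullivan, T. (2015). Brittleness of Bayesian inference under finite information in a continuous world. \emph{Electron. J. Statist.} 9, 1--79.
\bibitem[Ray and van der Vaart(2020)]{ray} Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48, 2999--3020.
\bibitem[Rivoirard and Rousseau(2012)]{rivoirard} Rivoirard, V. and Rousseau, J. (2012). Bernstein--von Mises theorem for linear functionals of the density. \emph{Ann. Statist.} 40, 1489--1523.
\bibitem[Rosa(2026)]{rosa} Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.
\bibitem[Schennach(2005)]{schennach} Schennach, S. M. (2005). Bayesian exponentially tilted empirical likelihood. \emph{Biometrika} 92, 31--46.
\bibitem[Schwartz(1965)]{schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
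\bibitem[Talagrand(1996)]{talagrand} Talagrand, M. (1996). How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Walker(2004)]{walker} Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.
\bibitem[Yang and Barron(1999)]{yang} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
\bibitem[Yiu et~al.(2025)]{yiu} Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. \emph{J. R. Statist. Soc. B} 87.
\end{thebibliography}

\end{document}
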